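# Pointwise time-invariant stabilization of semilinear reaction-diffusion cascades with one actuated and one measured state: a sharp diffusion threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cascade of $m$ reaction-diffusion PDEs in any space dimension, with an unknown triangular and globally Lipschitz nonlinearity. The first state is actuated and the last is measured, throughout the domain. We ask whether one linear time-invariant filter, copied at every point and exchanging no information, can achieve any decay rate for any Lipschitz bound. For known constant coefficients, a product of $m$ explicit first-order filters does so. If the couplings are known and the diffusion coefficients are only known to lie in $[1,\kappa]$, there is a critical ratio $\kappa_m$. The problem is solvable for $\kappa<\kappa_m$, even with variable coefficients of a given modulus of continuity, and unsolvable for $\kappa>\kappa_m$. The critical ratio is infinite exactly when $m\le5$. Among linear networks with one input, one output and such uncertain diffusion, only cascades allow every decay rate. On the whole space and for $\kappa\ge\kappa_m$, adding diffusion and integrable convolution kernels to the controller does not help. For constant coefficients, however, a lattice of independent loops with compactly supported actuators and sensors still succeeds.

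## I. Introduction

In many chemical and biological processes, one diffusing species can be dosed and a different one can be measured, while the kinetics and diffusivities are poorly known. The simplest controller for such a process is *pointwise*: the input at each point is a filtered version of the measurement at that point. Its design needs neither eigenfunctions nor the shape of the domain. Its weakness is Turing's mechanism [12], since a controller that stabilizes the kinetics may fail once the species diffuse at different rates.

For a scalar semilinear equation, local proportional feedback is enough [6], [7]. Underactuated systems with distinct diffusion coefficients have required more elaborate designs. Kitsos and Fridman [2], [3] stabilized linear cascades by modal state feedback, using a transformation built from the diffusion coefficients. Kitsos, Katz and Fridman [1], whose work is our starting point, treated three semilinear equations on an interval. They measure all three states, know the diffusion matrix, and allow a large Lipschitz constant only in the first equation. The high-gain observer of [4] covers three equations and uses spatial derivatives of the measurement. Spectral boundary output feedback for linear heat cascades is developed in [5].

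This paper determines when pointwise linear time-invariant output feedback is possible. The domain is $\mathbb R^n$ or a bounded Lipschitz domain, and the nonlinearity is triangular and globally Lipschitz.

1. **Sufficiency.** We attach an angle $\Theta$ to the set of possible coefficients. If $\Theta<2\pi$, one filter with one tuning parameter achieves every decay rate, for every Lipschitz bound in all $m$ equations. The coefficients may depend on $(t,x)$ with a given modulus of continuity. On a bounded domain, finitely many independent loops suffice (Theorem 1). For known constant coefficients the filter is explicit (Proposition 1).

2. **The threshold.** For known couplings and diffusion coefficients in $[1,\kappa]$, the condition reads $\kappa<\kappa_m$. Here $\kappa_m=\infty$ exactly for $m\le5$, and $\log\kappa_m\sim\sqrt{32\pi/m}$ as $m\to\infty$ (Proposition 2).

3. **Necessity.** Consider any linear network with one input and one output, and diffusion coefficients in $[1,\kappa]$ with $\kappa>1$. If pointwise controllers achieve every rate on one fixed domain, then the network is a cascade and $\kappa\le\kappa_m$ (Theorem 2). On $\mathbb R^n$ the condition $\Theta<2\pi$ is also necessary (Theorem 3).

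4. **Beyond the threshold.** On $\mathbb R^n$ with $\kappa\ge\kappa_m$, no linear time-invariant controller built from diffusion and convolutions with finite measures can lower the worst-case growth rate (Theorem 3). For constant coefficients, a lattice of compactly supported loops still works, as does a modal controller on a bounded domain (Theorem 4).

The last item contrasts with [8], where quadratically optimal controllers for spatially invariant plants are found to be both spatially invariant and localized. Under uncertain diffusion, these two properties together can be incompatible with stability. In the theory of Turing instability, the ratio of diffusivities needed for instability depends on the kinetics [13], [14]. Our ratio $\kappa_m$ is independent of the number and the rate constants of the species that form the controller.

Several tools come from earlier work. Domination of triangular terms by a high-gain scaling is used in [9] for ODEs and in [1], [4] for PDEs. Design by conformal mapping goes back to Tannenbaum's gain margin problem [10]. The view of simultaneous stabilization as a problem of omitted values is developed in [11]. Theorem 4 uses Meyer's scaling functions [15].

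Section II states the problem and Section III constructs the controller. Section IV contains the converse results, and Section V gives examples.

*Notations:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product. We write $\mathrm i=\sqrt{-1}$, $\mathbf 1=(1,\dots,1)$, $\mathrm{Sym}(P)=(P+P^\top)/2$, and $e_j$ for the coordinate vectors. The open right half-plane is $\mathbb C_+$ and the Riemann sphere is $\hat{\mathbb C}$. For $\mu,\nu\in[0,\infty)^m$ we set, with the principal logarithm,

$$p_\mu(s)=\prod_{j=1}^m(s+\mu_j),\qquad \Lambda(\nu)=\sum_{j=1}^m\log(1+\mathrm i\nu_j).$$

Thus

$$p_{\omega\nu}(-\mathrm i\omega)=(-\mathrm i\omega)^m e^{\Lambda(\nu)},\qquad \omega\ge0. \tag{1}$$

## II. Problem formulation

Let $m\ge2$, and let $\Omega$ be $\mathbb R^n$ or a bounded Lipschitz domain in $\mathbb R^n$. Consider

$$\partial_tz_j=\operatorname{div}(d_j\nabla z_j)+q_jz_{j-1}+f_j(t,z),\qquad j=1,\dots,m, \tag{2}$$

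where $z_0:=u$ is the control and $z_m$ is measured. Either all states satisfy homogeneous Dirichlet conditions, or all satisfy homogeneous Neumann conditions. Accordingly, let $\mathcal V$ be $H_0^1(\Omega)$ or $H^1(\Omega)$, and let $A=-\Delta$ be the self-adjoint operator with form domain $\mathcal V$.

**Assumption 1.** *The coefficients $\theta=(d,q)$ are functions of $(t,x)$ with modulus of continuity $\varpi$ and values in $\mathcal D\times\mathcal Q$. The sets $\mathcal D\subset(0,\infty)^m$ and $\mathcal Q\subset\mathbb R^m$ are compact, and the product $g=q_1\cdots q_m$ maps $\mathcal Q$ onto an interval $[1,\bar g]$.*

Known nonzero constant couplings correspond, after rescaling $u$, to $\bar g=1$.

**Assumption 2.** *The maps $f_j:[0,\infty)\times L^2(\Omega)^m\to L^2(\Omega)$ are measurable in $t$, vanish at $z=0$, and satisfy*

$$\|f_j(t,z)-f_j(t,\bar z)\|\le\ell\sum_{k\ge j}\|z_k-\bar z_k\|.$$

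Any upper triangular reaction matrix can be included in $f$. The designer knows only $\mathcal D$, $\mathcal Q$, $\varpi$ and $\ell$.

We use controllers

$$w_t=Fw+G\,\Pi z_m,\qquad u=-Hw-J\,\Pi z_m, \tag{3}$$

with constant real matrices of any size and transfer function $K(s)=J+H(sI-F)^{-1}G$. The controller is **pointwise** if $\Pi=I$.

To describe finitely many actuators, take $\Pi v=\sum_{k=1}^N\langle v,b_k\rangle b_k$ with orthonormal shape functions $b_k$. Then (3), with $w=\sum w_kb_k$ and $u=\sum u_kb_k$, consists of $N$ identical independent loops

$$\dot w_k=Fw_k+G\langle z_m,b_k\rangle,\qquad u_k=-Hw_k-J\langle z_m,b_k\rangle. \tag{4}$$

We say that $\Pi$ has *resolution* $h$ if $\|v-\Pi v\|\le h\|v\|_{H^1}$ for all $v\in\mathcal V$. The identity has resolution $0$.

**Remark 1.** Let $\Omega$ be bounded. Normalized indicators of the cells cut from $\Omega$ by a cubic grid give resolution $h$ with $N=O(h^{-n})$, by Sobolev extension and Poincaré's inequality. By Rellich's theorem, the first $N$ elements of any orthonormal basis give $h\to0$ as $N\to\infty$.

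For $L^2$ initial data, the closed loop has a unique global weak solution. It is continuous in $L^2$ and satisfies $z\in L^2_{\rm loc}([0,\infty);\mathcal V^m)$. This follows from the linear variational theory [16] and a contraction argument.

**Problem 1.** *Given $\mathcal D$ and $\mathcal Q$, find for every $\varpi$, $\ell$ and $\delta>0$ a pointwise controller and a constant $M$ such that*

$$\|(z,w)(t)\|\le Me^{-\delta t}\|(z,w)(0)\|,\qquad t\ge0, \tag{5}$$

*for all initial data and all systems satisfying Assumptions 1 and 2.*

The answer depends on the planar set

$$\mathcal W=\{\Lambda(\lambda d)-\log g:\ \lambda\ge0,\ d\in\mathcal D,\ 1\le g\le\bar g\}$$

through its largest vertical extent

$$\Theta=\max\{\operatorname{Im}(\zeta-\zeta'):\ \zeta,\zeta'\in\mathcal W,\ \operatorname{Re}\zeta=\operatorname{Re}\zeta'\}. \tag{6}$$

On $\mathcal W$ we have $\operatorname{Re}\zeta\ge-\log\bar g$ and $0\le\operatorname{Im}\zeta<m\pi/2$. As $\lambda\to\infty$, the real part tends to $+\infty$ and the imaginary part tends to $m\pi/2$, uniformly in $d$ and $g$. Hence $\mathcal W$ is closed and the maximum in (6) is attained.

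## III. Stabilization method

### A. Design of the filter

Call a proper real rational function $K$ **admissible** if its poles lie in the open left half-plane and

$$p_{\lambda d}(\mathrm i\omega)+gK(\mathrm i\omega)\ne0\quad\text{for all }\omega\in\mathbb R,\ \lambda\ge0,\ d\in\mathcal D,\ g\in[1,\bar g]. \tag{7}$$

By (1), the values that $-K(s)/s^m$ must avoid at $s=-\mathrm i\omega$, $\omega>0$, form the set $e^{\mathcal W}$. This set does not depend on $\omega$. Only the shape of the Nyquist curve matters, and not its parametrization, so the curve can be prescribed by a conformal map.

**Lemma 1.** *If $\Theta<2\pi$, an admissible $K$ exists.*

*Proof.* We first construct a continuous $\psi:\mathbb R\to(0,\infty)$, equal to $m\pi/2$ outside a compact set, such that

$$|\psi(\operatorname{Re}\zeta)-\operatorname{Im}\zeta|<\pi,\qquad\zeta\in\mathcal W. \tag{8}$$

Each vertical section of $\mathcal W$ is a compact subset of $[0,\infty)$ of diameter less than $2\pi$. Some positive constant therefore satisfies (8) on that section. Since $\mathcal W$ is closed, the same constant works on nearby sections. The constant $m\pi/2$ works whenever $|\operatorname{Re}\zeta|$ is large. Condition (8) is convex in $\psi$, so a partition of unity gives the required function.

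Let $S=\{\zeta:|\operatorname{Im}\zeta|<\psi(\operatorname{Re}\zeta)\}$. Let $\Psi:\mathbb C_+\to S$ be the Riemann map with $\Psi(1)=0$ and $\Psi'(1)<0$. By uniqueness, $\Psi(\bar s)=\overline{\Psi(s)}$. Thus $\Psi$ maps $(0,\infty)$ decreasingly onto $\mathbb R$, and the lower quadrant onto the upper half of $S$.

For small $\varepsilon>0$, the map $e^{\varepsilon\zeta}$ takes $S$ conformally onto a Jordan domain of $\hat{\mathbb C}$. By Carathéodory's theorem, $\Psi$ extends to a homeomorphism of the closures, with $0$ and $\infty$ sent to the right and left ends of $S$. In particular, $\Psi(-\mathrm i\omega)$ lies on the graph of $\psi$ for $\omega>0$.

Near $s=0$, the function $e^{-\Psi(s)/m}$ is injective and tends to zero. It has positive real part in $\mathbb C_+$ and is purely imaginary on the imaginary axis. By Schwarz reflection it extends to an injective holomorphic function, so its zero at $0$ is simple. In the same way, $e^{\Psi(s)/m}$ has a simple zero at $\infty$. Therefore

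$$K_0(s)=s^me^{\Psi(s)}$$

is holomorphic in $\mathbb C_+$, is continuous on $\overline{\mathbb C}_+\cup\{\infty\}$, and has $K_0(0)>0$.

The function $K_0$ satisfies (7). At $s=0$ the expression is positive. At $s=-\mathrm i\omega$ with $\omega>0$, it equals $gs^m(e^\zeta+e^{\Psi(s)})$ for some $\zeta\in\mathcal W$, and this is nonzero by (8). The other half of the axis follows by conjugation. Since $K_0$ is bounded and $|p_{\lambda d}(\mathrm i\omega)|\to\infty$ as $|\omega|+\lambda\to\infty$, the expression is bounded away from zero.

Finally, view $K_0$ as a function of $(s-1)/(s+1)$ on the closed unit disc. The Fejér means of its Taylor series are real polynomials and converge uniformly. Any sufficiently accurate one is admissible. ∎

For known coefficients, the filter can be written down directly.

**Proposition 1.** *Let $\mathcal D=\{d\}$ and $\bar g=1$. Then*

$$K(s)=\prod_{j=1}^m\frac{s+d_j}{1+\varepsilon s},\qquad 0<\varepsilon\max_jd_j<\tan^2\frac{\pi}{2m}, \tag{9}$$

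*is admissible.*

*Proof.* Condition (7) holds at $\omega=0$. If it fails, then for some $\omega>0$ and $\lambda\ge0$,

$$\prod_j\frac{\mathrm i\omega+d_j}{\mathrm i\omega+\lambda d_j}=-(1+\mathrm i\varepsilon\omega)^m.$$

Comparing moduli gives $\lambda<1$. Put $\beta=\arctan\varepsilon\omega$, $\alpha_j=\arctan(d_j/\omega)$, $\alpha_j'=\arctan(\lambda d_j/\omega)$ and $\beta_j=\alpha_j-\alpha_j'>0$. The equation becomes

$$\cos^m\beta=\prod_j\frac{\cos\alpha_j}{\cos\alpha_j'},\qquad m\beta+\sum_j\beta_j\in\pi+2\pi\mathbb Z.$$

We have $\cos\alpha_j\le\cos\alpha_j'\cos\beta_j$, and $\log\cos$ is concave. The first relation therefore gives $\sum\beta_j\le m\beta$, and the second then gives $\beta\ge\pi/(2m)$.

The first relation also gives $\cos^m\beta\ge\prod\cos\alpha_j$, so $\beta\le\max\alpha_j$. Hence $\tan^2\beta\le\varepsilon\omega\cdot\max_j d_j/\omega$, which contradicts (9). ∎

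### B. Lyapunov analysis

Fix an admissible $K$ and a realization in which $F$ is Hurwitz. For $\theta\in\mathcal D\times\mathcal Q$, let $D=\operatorname{diag}d$, and let $Q_0$ have subdiagonal $q_2,\dots,q_m$ and zeros elsewhere. Set

$$\mathcal A_\theta(\lambda)=\begin{pmatrix}Q_0-\lambda D-q_1Je_1e_m^\top&-q_1e_1H\\ Ge_m^\top&F\end{pmatrix},\qquad E=\begin{pmatrix}I_m&0\\0&0\end{pmatrix}.$$

**Lemma 2.** *There are constants $c_0,\lambda_0\ge1$ and symmetric matrices $P_\theta(\lambda)$, piecewise continuous in $\lambda\ge0$ and block diagonal for $\lambda>\lambda_0$, such that*

$$c_0^{-1}I\preceq P_\theta(\lambda)\preceq c_0I,\qquad 2\,\mathrm{Sym}\big(P_\theta(\lambda)\mathcal A_\theta(\lambda)\big)\preceq-I-\lambda E. \tag{10}$$

*Proof.* Let $\underline d>0$ be a lower bound for the diffusion coefficients. Take $P_\infty=\operatorname{diag}\{I_m,P_F\}$, where $P_F\succ0$ and $\mathrm{Sym}(P_FF)=-I$. By Young's inequality, there is $\lambda_0$ such that

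$$2\,\mathrm{Sym}(P_\infty\mathcal A_\theta(\lambda))\preceq-I-\underline d\lambda E,\qquad\lambda\ge\lambda_0.$$

In particular, $\mathcal A_\theta(\lambda)$ is Hurwitz for these $\lambda$. Its characteristic polynomial is $\det(sI-F)\,[p_{\lambda d}(s)+gK(s)]$, which by (7) never has an imaginary root. By continuity, $\mathcal A_\theta(\lambda)$ is Hurwitz for all $\lambda\ge0$.

On the compact parameter set where $\lambda\le\lambda_0$, use the solution of $2\,\mathrm{Sym}(P\mathcal A_\theta(\lambda))=-I$. For $\lambda>\lambda_0$, use $P_\infty$. Multiplying both by a large constant gives (10). ∎

To dominate the nonlinearity, we introduce a gain $\gamma\ge1$ and apply the filter $\gamma^mK(s/\gamma)$:

$$w_t=\gamma(Fw+G\,\Pi z_m),\qquad u=-\gamma^m(Hw+J\,\Pi z_m). \tag{11}$$

Put $y_j=\gamma^{j-m}z_j$, $X=(y,w)$ and $\mathcal E^2=\gamma\|X\|^2+\|\nabla y\|^2$. Below, $c$ denotes constants that depend only on $\mathcal D$, $\mathcal Q$, $n$ and the realization of $K$. The closed loop is

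$$X_t=\binom{\operatorname{div}(D\nabla y)}{0}+\gamma\mathcal A_{\theta(t,x)}(0)X+\mathcal R, \tag{12}$$

where

$$\mathcal R=\binom{(\gamma^{j-m}f_j)_j}{0}+\gamma\binom{q_1Je_1}{-G}(I-\Pi)y_m.$$

Triangularity gives $\gamma^{j-m}\|f_j\|\le\ell\sum_{k\ge j}\gamma^{j-k}\|y_k\|$. If $\Pi$ has resolution $h$, it follows that

$$\|\mathcal R\|\le c\ell\|X\|+c\gamma h\,\mathcal E. \tag{13}$$

We freeze the coefficients at a scale $\rho\le1$ and assume $\gamma\ge\rho^{-2}$. Choose smooth functions $\chi_k(t,x)$, with supports of diameter at most $\rho$, such that

$$\sum_k\chi_k^2=1,\qquad\sum_k\big(|\partial_t\chi_k|^2+|\nabla\chi_k|^2\big)\le c\rho^{-2}.$$

Keep those whose support meets $[0,\infty)\times\Omega$, and let $\theta_k$ be a value of $\theta$ on that support. Define

$$X^k=(y^k,w^k)=\chi_kX,\qquad Z^k=P_{\theta_k}(A/\gamma)X^k,\qquad V=\sum_k\langle Z^k,X^k\rangle.$$

By (10), $c_0^{-1}\|X\|^2\le V\le c_0\|X\|^2$. Let $\mathcal E_k^2=\gamma\|X^k\|^2+\|\nabla y^k\|^2$. Since $\sum\chi_k\nabla\chi_k=0$,

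$$\mathcal E^2\le\sum_k\mathcal E_k^2\le c\,\mathcal E^2. \tag{14}$$

Let $v^k$ consist of the first $m$ components of $Z^k$. The off-diagonal blocks of $P_\theta(\lambda)$ vanish for $\lambda>\lambda_0$. The spectral theorem therefore gives $v^k\in\mathcal V^m$ and

$$\sqrt\gamma\,\|Z^k\|+\|\nabla v^k\|\le c\,\mathcal E_k, \tag{15}$$

although $w$ is only in $L^2$. We may thus test (12) with $\chi_kZ^k$. For almost every $t$,

$$\begin{aligned}\tfrac12\tfrac{d}{dt}\langle Z^k,X^k\rangle={}&\gamma\langle Z^k,\mathcal A_\theta(0)X^k\rangle-\langle D\nabla y^k,\nabla v^k\rangle\\&+\langle Dy\otimes\nabla\chi_k,\nabla v^k\rangle-\langle D\nabla y,v^k\otimes\nabla\chi_k\rangle+\langle Z^k,X\partial_t\chi_k\rangle\\&+\langle Z^k,\chi_k\mathcal R\rangle.\end{aligned}$$

We estimate the three lines separately.

- With $\theta$ replaced by $\theta_k$, the first line is at most $-\frac12\mathcal E_k^2$, by (10) and the spectral theorem. By (15), the replacement costs at most $c\varpi(\rho)\mathcal E_k^2$.
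- By (14), (15) and the Cauchy–Schwarz inequality, the second line sums over $k$ to at most $c\rho^{-1}\gamma^{-1/2}\mathcal E^2$.
- The third line sums to at most $c\|X\|\|\mathcal R\|$, which is controlled by (13).

On $\mathbb R^n$ the sum is infinite, and we integrate in time before summing. Altogether, for some $c_1\ge1$,

$$\dot V\le-\Big[1-c_1\Big(\varpi(\rho)+\frac1{\rho\sqrt\gamma}+\frac\ell\gamma+h\sqrt\gamma\Big)\Big]\mathcal E^2. \tag{16}$$

This yields the stabilization result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $K$ be admissible. Such a $K$ exists whenever $\Theta<2\pi$. There are constants $c_*$ and $\gamma_0$ such that, if*

$$\gamma\ge\gamma_0+c_*(\ell+\delta)$$

*and $\Pi$ has resolution $h\le1/(c_*\sqrt\gamma)$, then the closed loop (2), (11) satisfies (5) with $M=c_*\gamma^{m-1}$. The constant $c_*$ depends only on $\mathcal D$, $\mathcal Q$, $n$ and the realization of $K$, while $\gamma_0$ depends also on $\varpi$.*

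*In particular, Problem 1 is solvable when $\Theta<2\pi$. On a bounded domain, (5) is then also achieved by $N=O((1+\ell+\delta)^{n/2})$ independent loops with indicator shape functions.*

*Proof.* Choose $\rho\le1$ with $c_1\varpi(\rho)\le1/8$. Set $\gamma_0=(8c_1/\rho)^2$ and $c_*=8\max(c_0,c_1)$. Then (16) gives $\dot V\le-\mathcal E^2/2\le-\gamma V/(2c_0)$, and so

$$\|X(t)\|\le c_0e^{-\gamma t/(4c_0)}\|X(0)\|.$$

Since $\|X\|\le\|(z,w)\|\le\gamma^{m-1}\|X\|$, estimate (5) follows. Lemma 1 and Remark 1 give the remaining assertions. ∎

**Remark 2.** The filter and the constants do not depend on $\Omega$. For constant coefficients one can use the single cutoff $\chi\equiv1$. The proof then applies to any self-adjoint $A\ge0$, with $A^{1/2}$ in place of $\nabla$. This includes the Robin conditions of [1], after a multiple of $z_j$ is moved into $f_j$.

### C. The critical diffusion ratio

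Let $\mathcal D=[1,\kappa]^m$ and $\bar g=1$, and write $\Theta_m(\kappa)$ for the angle (6). For $\nu\in(0,\infty)^m$, put $\tau_j=\frac12\log(1+\nu_j^2)$ and let $\bar\tau$ be the mean of the $\tau_j$. With $\phi(\tau)=\arccos e^{-\tau}$,

$$\Lambda(\nu)=m\bar\tau+\mathrm i\sum_j\phi(\tau_j),\qquad\phi'(\tau_j)=\frac1{\nu_j},\qquad\phi''(\tau_j)=-\frac{1+\nu_j^2}{\nu_j^3}.$$

By concavity, the top of each vertical section of $\mathcal W$ comes from a vector with equal entries. Hence

$$\Theta_m(\kappa)=\max_{\lambda>0,\ \nu\in\lambda[1,\kappa]^m}\Gamma(\nu),\qquad\Gamma(\nu)=m\phi(\bar\tau)-\sum_j\phi(\tau_j). \tag{17}$$

For later use, define $\nu^\sigma$ for $0\le\sigma\le1$ by replacing each $\tau_j$ with $\bar\tau+\sigma(\tau_j-\bar\tau)$. Then

$$\nu^\sigma\in[\min_j\nu_j,\max_j\nu_j]^m,\qquad\operatorname{Re}\Lambda(\nu^\sigma)=m\bar\tau,\qquad\Lambda(\nu^0)-\Lambda(\nu^1)=\mathrm i\Gamma(\nu). \tag{18}$$

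**Proposition 2.** *The function $\Theta_m$ is an increasing homeomorphism of $[1,\infty)$ onto $[0,(m-1)\pi/2)$. Consequently, $\Theta_m(\kappa)<2\pi$ if and only if $\kappa<\kappa_m$, where*

$$\kappa_m=\infty\quad(m\le5),\qquad\kappa_m=\Theta_m^{-1}(2\pi)<\infty\quad(m\ge6).$$

*Moreover, $m(\log\kappa_m)^2\to32\pi$ as $m\to\infty$.*

*Proof.* Clearly $\Theta_m(1)=0$. The function $\Gamma$ is uniformly continuous in the variables $\log\nu_j$, so $\Theta_m$ is continuous. The derivative $\partial\Gamma/\partial\tau_j=\phi'(\bar\tau)-\phi'(\tau_j)$ has the sign of $\tau_j-\bar\tau$. Raising a largest entry of a maximizer therefore shows that $\Theta_m$ is strictly increasing.

Since $\sum\phi(\tau_j)\ge\phi(\max\tau_j)\ge\phi(\bar\tau)$, we have $\Gamma\le(m-1)\phi(\bar\tau)<(m-1)\pi/2$. This bound is approached along $\nu=(\varepsilon,\dots,\varepsilon,1/\varepsilon)$ as $\varepsilon\to0$.

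Now let $\kappa=e^\eta$. On $[\lambda,\kappa\lambda]$, both $\phi''$ and $d\tau_j/d\log\nu_j=\nu_j^2/(1+\nu_j^2)$ vary by a factor $e^{O(\eta)}$, with an absolute constant. Taylor's formula at $\bar\tau$ gives

$$\Gamma(\nu)=e^{O(\eta)}\frac{\lambda}{2(1+\lambda^2)}\cdot\frac1m\sum_{j<k}(\log\nu_j-\log\nu_k)^2.$$

Maximizing yields $\Theta_m(e^\eta)=e^{O(\eta)}\eta^2\lfloor m^2/4\rfloor/(4m)$. For $\eta=b/\sqrt m$ with $b$ fixed, this tends to $b^2/16$. Monotonicity of $\Theta_m$ then gives the stated limit. ∎

## IV. Limits of local feedback

### A. Arbitrary networks on a fixed domain

Consider

$$z_t=D\Delta z+Qz+Bu, \tag{19}$$

with arbitrary $Q\in\mathbb R^{m\times m}$ and $B\in\mathbb R^m$. The measurement is now $Cz$, with $C\in\mathbb R^{1\times m}$, and it replaces $z_m$ in (3).

We call $(Q,B,C)$ a *cascade* if the states can be renumbered so that $B$ and $C$ are nonzero multiples of $e_1$ and $e_m^\top$, all $Q_{j+1,j}$ are nonzero, and $Q_{jk}=0$ for $j>k+1$.

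**Theorem 2.** *Fix $\Omega$ and $\kappa>1$. Suppose that for every $\delta>0$ some pointwise controller gives (19) the decay rate $\delta$, in the sense of (5), for all constant $d\in[1,\kappa]^m$. Then $(Q,B,C)$ is a cascade and $\kappa\le\kappa_m$. Conversely, such controllers exist for every cascade if $\kappa<\kappa_m$.*

*Proof.* The converse follows from Theorem 1 and Proposition 2, with the upper triangular part of $Q$ placed in $f$. For the direct statement, put

$$\tilde p_\mu(s)=\det(sI+\operatorname{diag}\mu-Q),\qquad r_\mu(s)=C\operatorname{adj}(sI+\operatorname{diag}\mu-Q)B,$$

and $\mathcal M=\bigcup_{\lambda\in\operatorname{spec}A}\lambda[1,\kappa]^m$. Let $K_k=\mathsf n_k/\mathsf d_k$, with $\mathsf d_k(s)=\det(sI-F_k)$, achieve the rate $k\in\mathbb N$. The characteristic polynomials of the closed-loop modes satisfy

$$\mathsf d_k\tilde p_\mu+\mathsf n_kr_\mu\ne0\quad\text{on }\operatorname{Re}s>-k,\qquad\mu\in\mathcal M.$$

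Since $k$ is arbitrary, $\tilde p_\mu$ and $r_\mu$ have no common zero for $\mu\in\mathcal M$. Thus $T_\mu=-\tilde p_\mu/r_\mu$ is a nonconstant rational function, and

$$K_k(s)\ne T_\mu(s)\ \text{ in }\hat{\mathbb C},\qquad\operatorname{Re}s>-k,\quad\mu\in\mathcal M. \tag{20}$$

Fix a nonempty open cube $U\subset\mathcal M$.

*Step 1: a subsequence of $K_k$ converges.* Fix $s_0\in\mathbb C$. As polynomials in $\mu$, the functions $\tilde p_\mu(s_0)$ and $r_\mu(s_0)$ are linearly independent. Indeed, only the first contains the monomial $\mu_1\cdots\mu_m$, and the second is nonzero because $r_\mu(s)$ depends only on $\mu+s\mathbf 1$.

Hence the continuous function $\mu\mapsto T_\mu(s_0)$ is nonconstant on $U$ and takes three distinct values. Near $s_0$ and for large $k$, the cross-ratio of $K_k$ with the three corresponding functions omits $0$, $1$ and $\infty$. By Montel's theorem and a diagonal argument, a subsequence converges locally uniformly, in the spherical metric, to a holomorphic map $K_\infty:\mathbb C\to\hat{\mathbb C}$.

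*Step 2: $K_\infty\equiv\infty$, and $r_\mu$ does not depend on $s$.* Fix $\mu\in U$. For small real $\sigma$, the functions $T_{\mu+\sigma\mathbf 1}(s)=T_\mu(s+\sigma)$ are distinct. By (20) and Hurwitz's theorem, each of them either coincides with $K_\infty$ or never meets it. There is therefore an interval of values of $\sigma$ for which they never meet.

Take three such values. The cross-ratio of $K_\infty$ with the three functions can equal $0$, $1$ or $\infty$ only at the finitely many points where two of the three agree. By Picard's great theorem it is rational. Thus $K_\infty=\mathsf n/\mathsf d$ with coprime polynomials, where $(\mathsf n,\mathsf d)=(1,0)$ is allowed.

For $\sigma$ in our interval, the polynomial

$$\mathsf d(s)\tilde p_\mu(s+\sigma)+\mathsf n(s)r_\mu(s+\sigma) \tag{21}$$

has no zero in $s$, so it does not depend on $s$. The same then holds for all $\sigma\in\mathbb C$.

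Suppose $\mathsf d\not\equiv0$. The coefficient of $\sigma^m$ in (21) is $\mathsf d(s)$, so we may take $\mathsf d=1$. Then (21) is a polynomial of degree $m$ in $\sigma$ alone. Evaluating it at one of its roots shows that $r_\mu$ divides $\tilde p_\mu$, so $r_\mu$ is constant in $s$. Since $m\ge2$, the coefficient of $\sigma^{m-1}$ in (21) is now $ms+\text{const}$, a contradiction.

Hence $\mathsf d=0$, and (21) shows that $r_\mu$ does not depend on $s$. This holds for all $\mu\in U$, and so for all $\mu$.

*Step 3: the network is a cascade.* By Step 2, the polynomial $\mu\mapsto r_\mu$ is invariant under translation along $\mathbf 1$. It has no zero in $\mathcal M$. Since $\operatorname{spec}A$ is unbounded, $\mathcal M+\mathbb R\mathbf 1=\mathbb R^m$, so it has no real zero at all. It is affine in each variable, and is therefore a constant $g\ne0$. Thus

$$C(sI+\operatorname{diag}\mu-Q)^{-1}B=g/\tilde p_\mu(s). \tag{22}$$

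Draw an arrow $j\to j'$ whenever $Q_{j'j}\ne0$. By (22), some path leads from the support of $B$ to the support of $C$. Number a shortest one as $1\to\dots\to l$. By minimality, the subsystem on these $l$ states has the cascade form, so its transfer function has no zeros.

Fix $s$ large, set $\mu_1=\dots=\mu_l=0$, and let the remaining $\mu_j$ tend to $+\infty$ together. The left side of (22) tends to the nonzero transfer function of the subsystem. If $l<m$, the right side tends to zero. Hence $l=m$.

*Step 4: $\kappa\le\kappa_m$.* Suppose instead that $\kappa_m<\kappa'<\kappa$. Choose $\nu$ with $\max\nu_j\le\kappa'\min\nu_j$ and $\Gamma(\nu)>2\pi$. By (18), there are $\eta>0$ and $\vartheta\in\mathbb R$ such that the map $(\sigma,\alpha)\mapsto\Lambda(e^\alpha\nu^\sigma)$ on $[0,1]\times[-\eta,\eta]$ has the following properties:

- its real part is less than $m\bar\tau$ on $\alpha=-\eta$ and greater than $m\bar\tau$ on $\alpha=\eta$;
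- its imaginary part is greater than $\vartheta+\pi$ on $\sigma=0$ and less than $\vartheta-\pi$ on $\sigma=1$.

Put $\mu=\omega e^\alpha\nu^\sigma$. As $\omega\to\infty$, the quotient $\tilde p_\mu(-\mathrm i\omega)/(-\mathrm i\omega)^m$ converges to $e^{\Lambda(e^\alpha\nu^\sigma)}$ uniformly on the rectangle. For large $\omega$ it has a continuous logarithm satisfying the same four inequalities. By the Poincaré–Miranda theorem, the quotient takes every value of modulus $R=e^{m\bar\tau}$.

These vectors $\mu$ belong to $\mathcal M$ for large $\omega$. This is immediate on $\mathbb R^n$. On a bounded domain it follows from $\kappa'<\kappa$, since by Weyl's law the ratio of consecutive eigenvalues tends to $1$.

By (20), there is thus $\omega_0$, independent of $k$, such that

$$|gK_k(-\mathrm i\omega)|\ne R\omega^m,\qquad\omega\ge\omega_0.$$

Each $K_k$ is proper, so continuity gives $|gK_k(-\mathrm i\omega_0)|<R\omega_0^m$ for all $k$. This contradicts $K_\infty\equiv\infty$. ∎

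### B. Controllers that communicate

On $\mathbb R^n$, consider the larger class

$$w_t=D_c\Delta w+F*w+G*z_m,\qquad u=-H*w-J*z_m. \tag{23}$$

Here $D_c\succeq0$ is diagonal, and $F,G,H,J$ are matrices of finite real measures. This class allows any finite number of additional diffusing species and any integrable communication kernels.

**Theorem 3.** *Let $\Omega=\mathbb R^n$ and $f(t,z)=az$ with $a>0$. Suppose that either*

*(i) $\Theta\ge2\pi$ and the controller is pointwise, or*

*(ii) $\mathcal D=[1,\kappa]^m$ with $\kappa\ge\kappa_m$, and the controller has the form (23).*

*Then for some constant $\theta\in\mathcal D\times\mathcal Q$, the closed-loop semigroup on $L^2$ has norm at least $e^{at}$ for all $t\ge0$. In particular, Problem 1 on $\mathbb R^n$ is solvable if and only if $\Theta<2\pi$.*

*Proof.* The semigroup is a Fourier multiplier with a continuous symbol. It suffices to find $\theta$ and a wave vector $\xi$ for which the closed-loop matrix has an eigenvalue with real part $a$. Its characteristic polynomial is

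$$\mathsf d(s,\xi)\,p_{|\xi|^2d}(s-a)+g\,\mathsf n(s,\xi), \tag{24}$$

where $\mathsf d=\det L$, $\mathsf n=\hat J\det L+\hat H(\operatorname{adj}L)\hat G$ and $L=sI+|\xi|^2D_c-\hat F(\xi)$.

(i) Every point of $\mathcal W$ is joined to $-\log\bar g$ by a path in $\mathcal W$ that is a graph over the real axis: first decrease $\lambda$ to $0$, and then increase $g$ to $\bar g$. Apply this to two points that attain the maximum in (6). At some abscissa the two graphs differ by exactly $2\pi\mathrm i$. Hence $e^{\mathcal W}$ contains a closed curve that winds once around the origin.

Here $\mathsf n$ and $\mathsf d$ do not depend on $\xi$. If $\mathsf n(a)=0$, then $s=a$ is a root of (24) at $\xi=0$. Otherwise,

$$\omega\mapsto-K(a-\mathrm i\omega)/(-\mathrm i\omega)^m,\qquad0<\omega<\infty,$$

is a path in $\hat{\mathbb C}$ from $\infty$ to $0$. It must meet the closed curve, say at frequency $\omega$ and at the point $g^{-1}e^{\Lambda(\lambda d)}$. By (1), $s=a-\mathrm i\omega$ is then a root of (24) for $|\xi|^2=\omega\lambda$.

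(ii) Fix $q\in\mathcal Q$, and choose $\nu\in\lambda[1,\kappa]^m$ with $\Gamma(\nu)\ge2\pi$. By (18), the vectors $d^\sigma=\nu^\sigma/\lambda$ lie in $\mathcal D$, and the values $e^{\Lambda(\nu^\sigma)}$ cover a circle about the origin of some radius $R$.

For $\omega\ge0$, take $s=a-\mathrm i\omega$ and $\xi=\sqrt{\lambda\omega}\,e_1$. These do not depend on $\sigma$. For $d=d^\sigma$, expression (24) equals

$$\mathsf d\,(-\mathrm i\omega)^me^{\Lambda(\nu^\sigma)}+g\,\mathsf n. \tag{25}$$

The continuous function $R\omega^m|\mathsf d|-g|\mathsf n|$ is nonpositive at $\omega=0$. The Fourier transforms of finite measures are bounded, so $L^{-1}=O(1/\omega)$ and $\mathsf n/\mathsf d$ is bounded as $\omega\to\infty$. The function is therefore positive for large $\omega$, and it vanishes at some $\omega\ge0$. At that frequency, a suitable $\sigma$ makes (25) vanish.

The final assertion follows from (i) and Theorem 1. ∎

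**Remark 3.** The uncontrolled growth rate is $a$, so these controllers do not improve the worst case at all. If the controller stabilizes the spatially constant mode, the growing mode found above has $\xi\ne0$ and $\omega>0$. It is an oscillatory Turing instability.

### C. Designs beyond the threshold

The proof of Theorem 3(ii) relies on the controller having a continuous Fourier symbol. A sharp modal cutoff and a lattice of actuators both fall outside that class, and both remove the threshold.

**Theorem 4.** *Let Assumptions 1 and 2 hold with constant coefficients, $\bar g=1$ and any $\mathcal D$. Let $K(s)=(s+1)^m/(1+\varepsilon s)^m$ with $0<\varepsilon<\tan^2(\pi/2m)$. For every $\ell$ and $\delta$ and all sufficiently large $\gamma$, the independent loops given by (11) achieve (5) in each of the following cases:*

*(a) $\Omega$ is bounded and the $b_k$ are the first $N$ eigenfunctions of $A$, for a suitable $N=N(\gamma)$;*

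*(b) $\Omega=\mathbb R^n$ and the $b_k$ are a suitable Riesz sequence of lattice translates of one compactly supported function, depending on $\gamma$.*

*Proof.* By Proposition 1 and the proof of Lemma 2, $\mathcal A_\theta(0)$ is Hurwitz. Choose $\lambda_*\in(0,1]$ such that $\mathcal A_\theta(\lambda)$ is Hurwitz for all $\theta$ and all $\lambda\le\lambda_*$. Let $\mathcal A_\theta^0(\lambda)$ be the same matrix with $G=0$ and $J=0$. It is Hurwitz for every $\lambda>0$. The construction in Lemma 2 gives uniform Lyapunov matrices for the first family on $[0,\lambda_*]$ and for the second on $[\lambda_*/n,\infty)$.

Suppose that a self-adjoint operator $A'\ge0$ commutes with an orthogonal projection $\Pi'$, and that

$$\begin{gathered}A'\le\gamma\lambda_*\ \text{ on }\operatorname{ran}\Pi',\qquad A'\ge\gamma\lambda_*/n\ \text{ on }\ker\Pi',\\ \|A-A'\|\le\eta\gamma,\qquad\|\Pi-\Pi'\|\le\eta.\end{gathered} \tag{26}$$

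Then the scaled state satisfies

$$X_t=\gamma\big[\mathcal A_\theta(A'/\gamma)\Pi'+\mathcal A^0_\theta(A'/\gamma)(I-\Pi')\big]X+\mathcal R',\qquad\|\mathcal R'\|\le c(\ell+\eta\gamma)\|X\|.$$

The linear part generates a semigroup bounded by $ce^{-\gamma t/c}$, with $c$ independent of $\eta$ and $\gamma$. Gronwall's lemma gives (5) for a fixed small $\eta\le1$ and all large $\gamma$. It remains to arrange (26).

In case (a), take $A'=A$ and let $\Pi=\Pi'$ be the spectral projection of $A$ onto $[0,\gamma\lambda_*]$.

In case (b), choose a smooth even $\beta\ge0$, supported in $[-\pi-\eta,\pi+\eta]$, with $\sum_{k\in\mathbb Z}\beta(\cdot+2\pi k)^2=1$. Define the real Schwartz function $b$ by $\hat b(\xi)=\prod_j\beta(\xi_j)$. Its integer translates are orthonormal, and the projection onto their closed span is

$$\widehat{\Pi'v}(\xi)=\hat b(\xi)\sum_{k\in\mathbb Z^n}\hat b(\xi+2\pi k)\,\hat v(\xi+2\pi k).$$

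Let $A'$ have the symbol obtained from $\sum\xi_j^2$ by replacing $\xi_j^2$ with $\pi^2$ whenever $\big||\xi_j|-\pi\big|\le\eta$. If $\hat b(\xi)\hat b(\xi+2\pi k)\ne0$, this symbol takes the same value at $\xi$ and at $\xi+2\pi k$. Hence $A'$ commutes with $\Pi'$.

The symbol is at most $n\pi^2$ on the support of $\hat b$. It is at least $\pi^2$ outside the cube $(-\pi+\eta,\pi-\eta)^n$, and $\hat v$ vanishes on that cube for $v\in\ker\Pi'$. Also, $\|A-A'\|\le n(2\pi\eta+\eta^2)\le n\pi^2\eta$.

Let $\tilde b$ be the truncation of $b$ to a large ball. The map $(a_k)\mapsto\sum a_k(b-\tilde b)(\cdot-k)$ from square-summable sequences to $L^2$ has norm at most $\sum_k\|b-\tilde b\|_{L^2(k+[0,1]^n)}$, which can be made arbitrarily small. The translates $b_k$ of $\tilde b$ then form a Riesz sequence, and $\Pi=\sum\langle\cdot,b_k\rangle b_k$ satisfies $\|\Pi-\Pi'\|\le\eta$.

Finally, rescale space unitarily so that the lattice spacing is $\pi\sqrt{n/(\gamma\lambda_*)}$. This gives (26). ∎

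## V. Numerical examples

**Three equations.** The example of [1] has $D=\operatorname{diag}\{2,2.5,3\}$ and unit couplings. By Proposition 1, the filter $(s+2)(s+2.5)(s+3)/(1+s/10)^3$ is admissible. By Theorem 1, its high-gain version handles any Lipschitz bound in all three equations while measuring only $z_3$.

For $m=3$ and $\bar g=1$, the single filter

$$K(s)=\Big(\frac{s+1}{1+s/4}\Big)^3$$

is in fact admissible for *every* $\mathcal D$. Condition (7) holds at $\omega=0$. Suppose it fails at some $\omega>0$, and put $\alpha=\arctan\omega$, $\beta=\arctan(\omega/4)$ and $\alpha_j=\arctan(\lambda d_j/\omega)$. Since $0<\tan(\alpha-\beta)\le3/4$, comparison of moduli and arguments gives

$$\prod_j\cos\alpha_j=\Big(\frac{\sin\alpha}{\cos\beta}\Big)^3,\qquad\sum_j\alpha_j=\frac\pi2-3(\alpha-\beta).$$

The first relation forces $\alpha+\beta\le\pi/2$, that is, $\omega\le2$. Then $\tan2\beta\le2\omega/3$, so $2\beta<\alpha$ and $\sum\alpha_j<\pi/2-\alpha-\beta$. It follows that

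$$\prod_j\cos\alpha_j\ge\cos\sum_j\alpha_j>\sin(\alpha+\beta)\ge\frac{\sin\alpha}{\cos\beta},$$

which contradicts the first relation.

**Longer cascades.** The sign of $\partial\Gamma/\partial\tau_j$ shows that the maximum in (17) is attained at a vertex of the cube. Hence

$$\Theta_m(\kappa)=\max_{\substack{1\le k<m\\ \lambda>0}}\Big\{m\arccos\Big[(1+\lambda^2)^{-\frac{m-k}{2m}}(1+\kappa^2\lambda^2)^{-\frac k{2m}}\Big]-(m-k)\arctan\lambda-k\arctan\kappa\lambda\Big\}.$$

This formula gives the following approximate values, which are not used in any proof.

| $m$ | $\le5$ | $6$ | $7$ | $8$ | $10$ |
|---|---|---|---|---|---|
| $\kappa_m$ | $\infty$ | $1.8\cdot10^5$ | $6.4\cdot10^3$ | $1.0\cdot10^3$ | $1.8\cdot10^2$ |

## VI. Conclusion

For cascades with triangular, globally Lipschitz nonlinearities, pointwise linear time-invariant output feedback achieves every decay rate when $\Theta<2\pi$. On the whole space this condition is necessary. With known couplings, it holds for any known constant diffusion matrix, and for any range of diffusion coefficients when there are at most five equations. From six equations on there is a finite critical ratio, which translation-invariant integrable communication cannot raise.

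We have not decided the borderline case $\kappa=\kappa_m$ on a fixed bounded domain, and we have not bounded the order of the filter in Lemma 1. The negative results concern linear time-invariant controllers only.
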